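\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Es}{\mathcal{E}_s}
\newcommand{\Ed}{\mathcal{E}_d}

\begin{document}
\title{A Counting Proof of the Secrecy Bound for Exact-Repair
Minimum Storage Regenerating Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file is stored with an $(n,k,d)$ exact-repair minimum storage
regenerating (MSR) code of node size $\alpha$. An eavesdropper reads
$\ell_1$ nodes and watches the repair of $\ell_2$ other nodes, which are
systematic, with $\ell_1+\ell_2<k$. Goparaju, El Rouayheb, Calderbank and
Poor showed that a linear code can then keep at most
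$(k-\ell_1-\ell_2)(1-\frac{1}{d-k+1})^{\ell_2}\alpha$ symbols perfectly
secret. This paper gives a short counting proof of their bound. It uses
no subspaces, coding matrices or entropy inequalities, treats every
number of parity nodes at once, and applies to nonlinear MSR codes as
well. The known matching lower bound is also given a self-contained
proof, for $\alpha=(d-k+1)^k$ over fields with more than $3^n$ elements.
\end{abstract}

\section{Introduction}\label{sec:intro}
We consider how large a file a distributed storage system (DSS) can hide
from an eavesdropper who is present while nodes are being repaired. In an
$(n,k,d)$-DSS, each of $n$ nodes holds $\alpha$ symbols, any $k$ nodes
determine the file, and a lost node is rebuilt from messages sent by $d$
helpers. With a minimum storage regenerating (MSR) code, these messages
reveal more than the content of the lost node.

For example, let $(n,k,d)=(4,2,3)$, so that the system holds $2\alpha$
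independent symbols. Someone who reads node~1 remains ignorant of the
$\alpha$ symbols on node~2. Someone who watches the repair of node~1
also receives $\alpha/2$ symbols from node~2, which leaves room for a
secret of only $\alpha/2$ symbols. In a larger system she may watch
several repairs. The designer would like a helper to send overlapping
information each time, and the question is how large this overlap can be.

Goparaju, El Rouayheb, Calderbank and Poor \cite{GECP} answered the
question for linear MSR codes with exact repair. After $\ell_2$ repairs,
the hidden fraction of a helper is at most
$(1-\frac{1}{d-k+1})^{\ell_2}$. They deduced a bound on the secure file
size, and the secrecy capacity for $d=n-1$.

\paragraph*{Contribution}
We prove their bound by counting the values of a node that the
eavesdropper cannot tell apart. This number is the same for all values
and all nodes whose repair she has not watched. If one more repair lowers
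it from $N$ to $N'$, then the pigeonhole principle gives
\[
N\le (N/N')^{d-k+1},
\]
and the bound follows. The proof starts from the definition of an MSR
code and invokes no outside result. It never uses linearity, so it also
removes that assumption, one of the problems left open in \cite{GECP}.
As in that paper, the repair is exact and the file is encoded into an
underlying MSR code. To cover the capacity theorem of \cite{GECP} too, we
include a direct achievability proof over large fields, assembled from
known ingredients.

\paragraph*{Related work}
Dimakis et al.\ introduced regenerating codes in \cite{DGWWR}. Pawar et
al.\ began the study of secrecy under repair in \cite{PER}, and Shah et
al.\ formulated the $(\ell_1,\ell_2)$ model in \cite{SRK}. Rawat et al.\
\cite{RKSV} reduced the converse to estimating what a single helper
leaks, and settled the linear case with $d=n-1$ and $\ell_2\le2$. Our
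last step is a counting form of their reduction.

The proof in \cite{GECP} imports the subspace conditions of interference
alignment \cite{SRKR}. It bounds a sum of repair subspaces by an
induction, written out for two parity nodes, and then converts dimensions
to entropies. Goparaju, Tamo and Calderbank
\cite[Theorems 7 and 10]{GTC} gave a shorter induction, for any number of
parity nodes, once the subspace conditions have been brought to a normal
form. We keep from these papers the plan of adding one repair at a time,
and our pigeonhole step takes the place of their dimension inequality.

Huang, Parampalli and Xian \cite[Lemmas 4 and 6]{HPX} showed by entropy
calculations that alignment holds in arbitrary MSR codes and that all
helpers leak the same entropy. Lemma~\ref{lem:align} below is their
alignment statement with a counting proof, and our equality of class
sizes is a pointwise version of their second statement. Their explicit
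bounds, which improve on \cite{GECP} for short repair messages, are for
linear codes. In the nonlinear direction, Goparaju, El Rouayheb and
Calderbank \cite{GEC} proved a Pareto optimality property of linear codes
when all values of $\ell_2$ are considered together; see the account in
\cite{Rawat}. We know of no earlier proof of the bound itself for
nonlinear codes and general $\ell_2$.

Codes meeting the bound were given for $d=n-1$ by Rawat et al.\
\cite{RKSV} and by Rawat \cite{Rawat}, and for all $d$ by Rameshwar and
Kashyap \cite{RK}. Like \cite{Rawat,RK}, we use a code of Ye and Barg
\cite{YB}. We combine it with coset coding \cite{OW,ESS}.

\paragraph*{Organization}
Section~\ref{sec:model} fixes the model and Section~\ref{sec:results}
lists the results. Section~\ref{sec:intuition} explains the count for two
parity nodes. Section~\ref{sec:proofs} contains the proofs, and
Section~\ref{sec:conclusion} discusses what they leave open.

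\section{Problem Setting}\label{sec:model}
The model is that of \cite{GECP}, except that no map is required to be
linear.

\subsection{System Model}
Let $\F$ be a field with $q$ elements and let $1\le k\le d\le n-1$. Write
$[m]=\{1,\dots,m\}$ and
\[
r=d-k+1,\qquad \beta=\alpha/r .
\]
The system stores a codeword $w=(w_1,\dots,w_n)$ of a code
$\cC\subseteq(\F^\alpha)^n$, with $w_i$ on node $i$. The nodes in $[k]$
are \emph{systematic} and the others are \emph{parity} nodes. We call
$\cC$ an \emph{$(n,k,d)$ MSR code} if it has the following properties.
\begin{itemize}
\item \emph{Maximum distance separable (MDS) property.} Every assignment
of values to any $k$ nodes extends to exactly one codeword.
\item \emph{Exact repair.} For each $j\in[k]$ and each set $\cD$ of $d$
other nodes, there are maps $f_{i,j}:\F^\alpha\to\F^\beta$, $i\in\cD$,
such that the \emph{messages} $(f_{i,j}(w_i))_{i\in\cD}$ determine $w_j$
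for all $w\in\cC$.
\end{itemize}
The maps may depend on the helper set $\cD$. Nothing is assumed about the
repair of parity nodes. The code is \emph{linear} if $\cC$ is a subspace
and $f_{i,j}(x)=V_{i,j}x$ for $\beta\times\alpha$ matrices $V_{i,j}$.

\subsection{Eavesdropper Model}
Fix $\ell_1,\ell_2\ge0$ with $\ell_1+\ell_2<k$. The eavesdropper, Eve,
knows the scheme and picks disjoint sets $\Es\subseteq[n]$ and
$\Ed\subseteq[k]$ of sizes $\ell_1$ and $\ell_2$. Her \emph{view}
consists of the contents of the nodes in $\Es$ and the messages sent to
the nodes in $\Ed$, for all helper sets. For each such pair we fix a set
\[
\cR\subseteq[k]\setminus(\Es\cup\Ed),\qquad |\cR|=k-\ell_1-\ell_2 .
\]
Thus $\Es\cup\Ed\cup\cR$ consists of exactly $k$ nodes.

\subsection{Secrecy Capacity}
A file of size $M^{(s)}$ is a random variable $U$, uniform on a set of
$q^{M^{(s)}}$ elements. It is stored as a random codeword $W\in\cC$ that
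determines $U$. By the MDS property, any $k$ nodes then recover $U$. The
distribution of $W$ is otherwise arbitrary. The file is \emph{perfectly
secure} if, for every $(\Es,\Ed)$, Eve's view of $W$ is independent of
$U$. The \emph{secrecy capacity} $C_s(\alpha)$ is the largest size of a
perfectly secure file, over all MSR codes and all such encodings.

\section{Main Results}\label{sec:results}
Let $n=d+1$, so that each repair has only one helper set. For
$\cA\subsetneq[k]$ and a node $i\notin\cA$, the \emph{$\cA$-classes} at
node $i$ are the nonempty fibers of the map
\[
x\mapsto \big(f_{i,m}(x)\big)_{m\in\cA},\qquad x\in\F^\alpha .
\]
In words, two values are in the same class if they make node $i$ send the
same messages to the nodes in $\cA$. Throughout, $0^0=1$.

\begin{lemma}\label{lem:class}
In an MSR code with $n=d+1$, let $\cA\subsetneq[k]$. All $\cA$-classes,
at all nodes outside $\cA$, have the same size $N_\cA$, and
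\begin{equation}\label{eq:class}
\log_q N_\cA\le\Big(1-\frac1r\Big)^{|\cA|}\alpha .
\end{equation}
\end{lemma}

\smallskip
For a linear code the classes are the cosets of
$\bigcap_{m\in\cA}\ker V_{i,m}$. In that case \eqref{eq:class} says that
the row spaces of these matrices span at least
$(1-(1-1/r)^{|\cA|})\alpha$ dimensions, which is \cite[Lemma 1]{GECP}.

The main theorem is \cite[Theorem 2]{GECP} without the linearity
hypothesis.

\begin{theorem}\label{thm:upper}
Let $\ell_1+\ell_2<k\le d\le n-1$. A perfectly secure file stored with
any $(n,k,d)$ MSR code, linear or not, has size
\begin{equation}\label{eq:upper}
M^{(s)}\le(k-\ell_1-\ell_2)\Big(1-\frac1{d-k+1}\Big)^{\ell_2}\alpha .
\end{equation}
\end{theorem}

\smallskip
Over large fields the bound is attained.

\begin{theorem}\label{thm:capacity}
Let $\ell_1+\ell_2<k\le d\le n-1$, $\alpha=(d-k+1)^k$ and $q>3^n$. Then
\[
C_s(\alpha)=(k-\ell_1-\ell_2)\Big(1-\frac1{d-k+1}\Big)^{\ell_2}\alpha ,
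\]
and a linear MSR code achieves this value.
\end{theorem}

\smallskip
The case $d=n-1$ gives \cite[Theorem 3]{GECP}. The field is left
unspecified there, and the rank-metric precoding cited for it also works
over a large field.

\section{Some Intuition}\label{sec:intuition}
Take two parity nodes and $d=n-1$. Suppose that the repairs seen so far
leave Eve with $N$ candidates for each remaining node, and that
systematic node $j$ fails next. Hold the other systematic nodes fixed and
let node $j$ run through its $N$ candidates. Only the two parity messages
can change, so together they must distinguish $N$ cases. One parity node
therefore sends at least $\sqrt N$ different messages.

Meanwhile that parity node stays among its own $N$ candidates. The reason
is that an optimal repair has no spare bandwidth: a change at node $j$
that did not show in its own messages in the earlier repairs cannot have
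shown in those of the parity node. The new message thus cuts the $N$
candidates into at least $\sqrt N$ groups. These groups turn out to have
equal sizes, so at most $\sqrt N$ candidates survive. Starting from
$q^\alpha$, successive repairs leave at most
$q^{\alpha/2},q^{\alpha/4},\dots$ candidates per node.

\section{Proofs}\label{sec:proofs}
We first make precise the remark about spare bandwidth.

\begin{lemma}[Alignment]\label{lem:align}
In an MSR code, fix $j\in[k]$ and a helper set. Suppose that two
codewords agree at node $j$ and that some $k-1$ helpers send $j$ the same
messages in both. Then so do the other $r$ helpers.
\end{lemma}

\begin{IEEEproof}
Consider all codewords in which the $k-1$ helpers send these messages.
Among them $w_j$ takes all $q^\alpha$ values, by the MDS property. It is
also a function of the tuple of the other $r$ messages, and at most
$q^{r\beta}=q^\alpha$ tuples occur. This function is therefore a
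bijection, so $w_j$ determines the tuple.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Lemma \ref{lem:class}]
Let $j\in[k]\setminus\cA$ and let $p$ be one of the $r$ parity nodes.
Freeze the systematic nodes other than $j$ at arbitrary values. By the
MDS property, the remaining codewords define a bijection $w_j\mapsto w_p$
of $\F^\alpha$. We claim that
\begin{equation}\label{eq:match}
w_j\mapsto w_p\ \text{ maps $\cA$-classes onto $\cA$-classes.}
\end{equation}
Indeed, take two of these codewords and any $m\in\cA$. They agree at $m$
and at the $k-2$ other frozen nodes. By Lemma~\ref{lem:align}, if one of
the nodes $j,p$ sends $m$ the same message in both codewords, then so
does the other.

\emph{Equal sizes.} If $\cA=\emptyset$, the only class is $\F^\alpha$.
Otherwise $k\ge2$, so any value $x$ at $j$ and any value $y$ at $p$ occur
together in some codeword. Freeze the nodes as in that codeword. By
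\eqref{eq:match}, the classes of $x$ and $y$ have the same size. Since
$j,p,x,y$ were arbitrary, all $\cA$-classes have one size $N_\cA$.

\emph{Decay.} Suppose that $\cB=\cA\cup\{j\}\subsetneq[k]$. With the
nodes frozen as before, let $w_j$ run through one $\cA$-class. By
\eqref{eq:match}, each parity node stays within one $\cA$-class. That
class is a union of $N_\cA/N_\cB$ $\cB$-classes, on each of which the
message to $j$ is constant. The frozen nodes send constant messages. As
the repair must distinguish $N_\cA$ values of $w_j$,
\[
N_\cA\le (N_\cA/N_\cB)^r,\qquad\text{that is,}\qquad
N_\cB\le N_\cA^{\,1-1/r}.
\]
Iterating from $N_\emptyset=q^\alpha$ gives \eqref{eq:class}.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
The first $d+1$ nodes form a $(d+1,k,d)$ MSR code, to which we apply
Lemma~\ref{lem:class} with $\cA=\Ed$. Fix a view of Eve that has positive
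probability. It determines the nodes in $\Es\cup\Ed$ and confines each
node in $\cR$ to one $\Ed$-class. By the MDS property, at most
$N_{\Ed}^{|\cR|}$ codewords produce this view. By perfect secrecy, every
file occurs together with this view, and different files need different
codewords. Hence $q^{M^{(s)}}\le N_{\Ed}^{|\cR|}$, and \eqref{eq:class}
yields \eqref{eq:upper}.
\end{IEEEproof}

\medskip
The converse is now complete. For achievability we use the diagonal code
of Ye and Barg \cite{YB}, with one index coordinate for each systematic
node, and a coset code chosen as in secure network coding \cite{ESS}. All
the properties needed are verified below.

\begin{IEEEproof}[Proof of Theorem \ref{thm:capacity}]
By Theorem~\ref{thm:upper}, it suffices to store securely
$M=(k-\ell_1-\ell_2)(r-1)^{\ell_2}r^{k-\ell_2}$ symbols with a linear MSR
code.

\emph{The code.} Index the symbols of node $i$ as $w_i(a)$,
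$a\in[r]^k$. Choose distinct elements $\lambda_{i,u}\in\F$ for $i\in[n]$
and $u\in[r]$, which is possible since $nr\le n^2<q$. Put
$\lambda_i(a)=\lambda_{i,a_i}$ for $i\le k$ and
$\lambda_i(a)=\lambda_{i,1}$ for $i>k$. Define $\cC$ by
\begin{equation}\label{eq:code}
\sum_{i=1}^n\lambda_i(a)^t\,w_i(a)=0,\qquad a\in[r]^k,\ 0\le t<n-k .
\end{equation}
For each $a$, this is an invertible Vandermonde system in any $n-k$ of
the symbols $w_i(a)$. So $\cC$ is MDS.

A \emph{$j$-line} is a set of $r$ indices that differ only in coordinate
$j$. There are $r^{k-1}=\beta$ of them. To repair node $j$, a helper $i$
sends $\sum_{a\in L}w_i(a)$ for every $j$-line $L$, whatever the helper
set. For $i\ne j$ the function $\lambda_i$ is constant on $L$. Summing
\eqref{eq:code} over $a\in L$ therefore gives $n-k$ equations whose
unknowns are the $r$ symbols $w_j(a)$, $a\in L$, and the line sums of the
$n-1-d$ nodes that do not help. These are $n-k$ unknowns with distinct
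Vandermonde columns, so the repair succeeds. If $M=0$ we are done, so
assume $M>0$.

\emph{Codewords invisible to Eve.} Given $(\Es,\Ed)$, let $Z$ be the
space of codewords that vanish on $\Es\cup\Ed$ and in which each node of
$\cR$ has zero sum on every $j$-line, for all $j\in\Ed$. The values
allowed at one node of $\cR$ form a tensor product of $\ell_2$ copies of
the zero-sum hyperplane of $\F^r$ and $k-\ell_2$ copies of $\F^r$. By the
MDS property, $\dim Z=M$.

Let $z\in Z$ and $j\in\Ed$. Then $z_j=0$, and the $k-1$ nodes in
$\cT=(\Es\cup\Ed\cup\cR)\setminus\{j\}$ send zero to $j$. As $d\ge k$,
any further node lies in a helper set containing $\cT$. It too sends
zero, by Lemma~\ref{lem:align} applied to $z$ and the zero codeword. Thus
Eve's view, a linear function of the codeword, vanishes on $Z$.

\emph{The encoding.} Identify $\cC$ with $\F^{k\alpha}$ and let the
columns of a matrix $B_Z$ be a basis of $Z$. For an $M\times k\alpha$
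matrix $P$ of indeterminates, $\det(PB_Z)$ is a nonzero polynomial of
degree at most one in each entry. There are at most $3^n$ pairs
$(\Es,\Ed)$. The product of their determinants thus has degree less than
$q$ in each entry, and is nonzero at some $P$ over $\F$. This $P$ maps
every $Z$ onto $\F^M$.

Store a file $u\in\F^M$ as a uniformly random codeword $w$ with $Pw=u$.
Given $(\Es,\Ed)$ and two files $u,u'$, choose $z\in Z$ with $Pz=u'-u$.
Translation by $z$ is a bijection from the codewords for $u$ to those for
$u'$, and it preserves Eve's view. Her view therefore has the same
distribution for every file.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
The secrecy bound of \cite{GECP} follows from the MDS property and a
count of repair messages. It consequently holds for nonlinear
exact-repair MSR codes, which cannot outperform linear ones when
$\alpha=(d-k+1)^k$ and $q>3^n$. The argument needs repair to be exact on
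all $q^{k\alpha}$ codewords of an MDS code. It does not address
functional repair, or secure schemes that have the same $\alpha$ and
$\beta$ but no underlying MSR code, as allowed in \cite{TACB}. Nor does
it determine the capacity for every node size and field.

\end{document}
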